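# Online Gradient Training of Pi-Sigma Networks with Arctangent Smoothing L₁/₂ Regularization and Momentum: Convergence for All Data and Arbitrarily Slow Learning-Rate Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs that online gradient training converges to a single weight vector either restrict the stationary set or impose summability conditions on the learning rates. We remove both requirements by mixing an arbitrarily small amount of an explicit arctangent smoothing into the L₁/₂ penalty. The error function then has finitely many stationary points for every training set, provided the loss is definable in the real exponential field. This class includes sigmoid pi-sigma networks and deep ReLU networks. Consequently the weights converge for all sufficiently small learning rates with $\eta_m\to0$ and $\sum\eta_m=\infty$, with momentum and with any order of the samples in each epoch. If the loss is also analytic, the admixture may tend slowly to zero, and the weights converge to a stationary point of the usual error function. The admixture cannot be omitted: we construct a sigmoid pi-sigma problem on which, with the usual smoothing and small vanishing rates satisfying $\sum\eta_m^2=\infty$, the weights circle forever.

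**Keywords:** pi-sigma neural network, online gradient method, smoothing L₁/₂ regularization, momentum, boundedness, convergence.

## 1. Introduction

The pi-sigma neural network (PSNN) of Shin and Ghosh [1] applies an activation function to a product of linear units. The L₁/₂ penalty [2] is used to drive redundant weights towards zero. Since it is singular at the origin, it is usually smoothed by a piecewise polynomial [3].

Mohamed, Mohammed, Elzain, Makin and Noh [4] studied sample-by-sample training of a PSNN with a smoothing L₁/₂ penalty and momentum. They give theorems on monotonicity, boundedness and convergence. Their main result, Theorem 3, uses learning rates of order $1/m$ in epoch $m$ and a momentum term of order $\eta_m^2$. Convergence of the weights requires a further assumption on the stationary set, which is not verified for the network. See [5] for a later analysis with another sparse penalty.

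In general optimization, assumptions on the stationary set have been replaced by the Kurdyka–Łojasiewicz inequality. For smooth losses and $\eta_m\asymp m^{-\gamma}$, this gives convergence of the iterates when $\gamma>1/2$ [6–8]. Momentum is treated in [9] and inexact proximal steps in [10], again under summability conditions. For nonsmooth functions definable in a polynomially bounded structure, bounded subgradient sequences converge with rates of order $1/m$ [11]. Mini-batch iterates can fail to converge with slower rates [12]. In a different direction, a quadratic penalty with generic coefficients makes a smooth loss a Morse function [13], but the admissible coefficients depend on the data.

This paper improves the convergence theorem of [4] as follows.

1. For one explicit smoothing of the L₁/₂ penalty, finiteness of the stationary set is proved rather than assumed. It holds for all losses definable in the real exponential field, smooth or not, with no exceptional data and no exceptional positive penalty coefficient.
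2. With this smoothing, the weights converge for all sufficiently small rates with $\eta_m\to0$ and $\sum\eta_m=\infty$. This includes all $0<\gamma\le1$ and rates of order $1/\log m$. Any fixed momentum factor in $[0,1)$ is allowed.
3. For analytic losses in this class, the same rates give convergence to a stationary point of the error function with the usual smoothing, if the new term is phased out slowly.
4. With the usual smoothing alone, a sigmoid PSNN can have a closed curve of local minimizers, and convergence can fail for every $0<\gamma\le1/2$. Some modification of the method is therefore necessary to pass the known threshold for all data.

The finiteness proof uses theorems of Ax [14] and Wilkie [15]. The idea of using them to separate trigonometric functions from the real exponential is due to Bianconi [16]. We combine it with a symplectic dimension count. Boundedness and weak convergence follow the established differential inclusion method [17–19], and are proved here for completeness. Slowly vanishing regularization as a way to select one of many equilibria appears in [20].

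Section 2 describes the algorithm, Section 3 states the results, Section 4 contains the proofs, and Section 5 concludes.

## 2. Online Gradient Method with Smoothing L₁/₂ Regularization and Momentum

### 2.1 Network and error function

A PSNN with $d$ inputs and $N$ summing units has weights $\omega=(\omega_1,\dots,\omega_N)\in\mathbb R^n$, where $n=Nd$. For an activation $g$ and samples $(\xi^j,O^j)$, $1\le j\le J$, with repetitions allowed, the sample losses are

$$\ell_j(\omega)=\frac12\Big(g\Big(\prod_{i=1}^N\omega_i\cdot\xi^j\Big)-O^j\Big)^2. \tag{1}$$

Fix $a>0$. The usual smoothing of $|t|$ and the arctangent smoothing are

$$f_0(t)=\begin{cases}|t|,&|t|\ge a,\\[2pt] -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}8,&|t|<a,\end{cases}\qquad f_1(t)=\frac2\pi\Big(a+t\arctan\frac ta\Big). \tag{2}$$

Both are positive, even and $C^2$, and both lie between $|t|$ and $|t|+a$. Let $\Phi_0(\omega)$ and $\Phi_1(\omega)$ be the sums of $f_0^{1/2}$ and $f_1^{1/2}$ over the $n$ coordinates of $\omega$. For $\lambda>0$ and $0\le\varepsilon\le1$, put

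$$\Phi_\varepsilon=(1-\varepsilon)\Phi_0+\varepsilon\Phi_1,\qquad E_\varepsilon=\sum_{j=1}^J\ell_j+\lambda\Phi_\varepsilon. \tag{3}$$

Thus $E_0$ is the usual error function. Every $\Phi_\varepsilon$ dominates the exact L₁/₂ penalty and exceeds it by at most $n\sqrt a$.

We also allow losses other than (1), including nonsmooth ones. A *conservative field* [18] for a locally Lipschitz function $\ell$ is a locally bounded set-valued map $G$, with closed graph and nonempty values, such that along every absolutely continuous curve $x(\cdot)$, for almost every $t$,

$$\frac{d}{dt}\ell(x(t))=v\cdot x'(t)\quad\text{for all }v\in G(x(t)). \tag{4}$$

We require the values to be convex. If $\ell$ is $C^1$, one may take $G=\{\nabla\ell\}$. Given conservative fields $G_j$ for $\ell_j$, the field $\mathcal G_\varepsilon=\sum_jG_j+\lambda\nabla\Phi_\varepsilon$ is conservative for $E_\varepsilon$. The stationary set is

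$$\Omega_\varepsilon=\{\omega:\ 0\in\mathcal G_\varepsilon(\omega)\}.$$

### 2.2 Training rule

In epoch $m\ge0$, choose a rate $\eta_m>0$, a mixing parameter $\varepsilon_m\in[0,1]$ and any permutation $\pi_m$ of the samples. Start with $\omega^{-1}=\omega^0$. For $k=mJ+j-1$ and $1\le j\le J$, set

$$\omega^{k+1}=\omega^k-\eta_mp^k+\mu(\omega^k-\omega^{k-1})+r^k, \tag{5}$$

$$p^k\in G_{\pi_m(j)}(\omega^k)+\frac\lambda J\nabla\Phi_{\varepsilon_m}(\omega^k),\qquad \|r^k\|\le\eta_m^2\|p^k\|. \tag{6}$$

Here $\mu\in[0,1)$ is fixed. The choice $r^k=0$ gives heavy-ball momentum. The choice $\mu=0$ covers any adaptive momentum term of norm at most $\eta_m^2\|p^k\|$, which is the bound used in [4, equ. (79)].

## 3. Main Results

A set is *definable in* $\mathbb R_{\exp}$ if it is described by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$. A map is definable if its graph is. We use the following assumptions.

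**(A1)** Each $\ell_j:\mathbb R^n\to[0,\infty)$ is locally Lipschitz with conservative field $G_j$, and both are definable in $\mathbb R_{\exp}$.

**(A2)** $\eta_m\to0$ and $\sum_m\eta_m=\infty$.

**(A3)** Each $\ell_j$ is real analytic and $G_j=\{\nabla\ell_j\}$.

**(A4)** $\varepsilon_m>0$, $\varepsilon_m\to0$, and $\eta_m+|\varepsilon_{m+1}-\varepsilon_m|/\eta_m=o(\varepsilon_m^q)$ for every $q\ge1$.

Assumptions (A3) and (A4) are needed only in Theorem 3(c). For a PSNN with logistic or tanh activation, (A1) and (A3) hold for every training set. Assumption (A1) also holds for feedforward networks of any depth with logistic, tanh, softplus or ReLU units and squared or softmax cross-entropy loss. There $G_j$ may be the Clarke subdifferential or the convexified backpropagation field [18].

**Theorem 1 (finiteness).** *Under (A1), the set $\Omega_\varepsilon$ is finite for all $a>0$, $\lambda>0$ and $0<\varepsilon\le1$.*

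**Theorem 2 (boundedness).** *Assume (A1), and fix $\varepsilon\in[0,1]$, $\mu\in[0,1)$ and $R>0$. There are $\bar\eta>0$ and $M>0$ such that every sequence (5)–(6) with*

$$\|\omega^0\|\le R,\qquad \eta_m\le\bar\eta,\qquad|\varepsilon_m-\varepsilon|\le\bar\eta\quad(m\ge0) \tag{7}$$

*satisfies $\|\omega^k\|\le M$ for all $k$.*

**Theorem 3 (convergence).** *Assume (A1), (A2), (7) and $\varepsilon_m\to\varepsilon$.*

*(a) The values $E_\varepsilon(\omega^k)$ converge, and $\operatorname{dist}(\omega^k,\Omega_\varepsilon)\to0$.*

*(b) If $\varepsilon>0$, then $\omega^k$ converges to a point of $\Omega_\varepsilon$.*

*(c) If $\varepsilon=0$ and (A3), (A4) hold, then $\omega^k$ converges to a point $\omega^*$ with $\nabla E_0(\omega^*)=0$.*

**Remark.** Assumption (A4) does not restrict the learning rates. If $\eta_m=\eta_0(m+1)^{-\gamma}$ with $0<\gamma<1$, take $\varepsilon_m=\varepsilon_0/\log(m+e)$. For any rates satisfying (A2) and any $\varepsilon_0\in(0,1]$, put $\eta_m^*=\sup_{i\ge m}\eta_i$, $u_0=1/\varepsilon_0$ and

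$$u_{m+1}=\min\{u_m+\eta_me^{-u_m},\ u_0+\log(\eta_0^*/\eta_{m+1}^*)\}.$$

This sequence is nondecreasing. If it were bounded, the first entry would eventually always be the minimum, contradicting $\sum\eta_m=\infty$. So $\varepsilon_m=1/u_m$ tends to zero. Both $\eta_m$ and $|\varepsilon_{m+1}-\varepsilon_m|/\eta_m$ are $O(e^{-1/\varepsilon_m})$, which gives (A4).

**Theorem 4 (failure of the usual smoothing).** *Let $a,\lambda>0$, and consider the PSNN with $N=4$, $d=12$ and $g(t)=1/(1+e^{-t})$, with $G_j=\{\nabla\ell_j\}$. There is an ordered training set with targets in $(0,1)$ for which $E_0$ has a smooth closed curve $\Gamma$ of local minimizers.*

*Moreover, there are a neighborhood $\mathcal U$ of $\Gamma$ and $\hat\eta>0$ with the following property. Run (5)–(6) in the fixed cyclic order, with $\varepsilon_m\equiv0$, $\mu=0$, $\omega^0\in\mathcal U$ and any $r^k$ allowed by (6). If $\eta_m\le\hat\eta$, $\eta_m\to0$ and $\sum\eta_m^2=\infty$, then the set of accumulation points of $\{\omega^k\}$ is $\Gamma$.*

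## 4. Proofs

We first collect seven lemmas. The letters $c,C$ denote positive constants that may change from line to line.

The structure $\mathbb R_{\rm an}$ is the real field with all analytic functions restricted to compact boxes. Adding $\exp$ gives $\mathbb R_{\rm an,exp}$. The function $\arctan$ is definable in both. The first two lemmas are published results.

**Lemma 1.**

*(i) [15] Every subset of $\mathbb R^p$ definable in $\mathbb R_{\exp}$ is the projection, onto the first $p$ coordinates, of a set $\{y\in\mathbb R^q:Q(y,e^y)=0\}$. Here $Q$ is a real polynomial and $e^y$ is taken coordinatewise.*

*(ii) [21, 22] In each of $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,exp}$, definable sets have finite analytic cell decompositions, and definable families of nonempty sets have definable selections. Definable functions of one variable are piecewise analytic and piecewise monotone.*

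*(iii) [22] If $h:(0,b)\to(0,\infty)$ is definable in $\mathbb R_{\rm an}$, then $h(t)\ge t^q$ for some $q$ and all small $t$.*

**Lemma 2 (Ax [14]).** *Let $u_1,\dots,u_p$, $p\ge1$, be complex-valued analytic functions on an open interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(u_1,\dots,u_p,e^{u_1},\dots,e^{u_p})$ has transcendence degree at least $p+1$ over $\mathbb C$.*

In Lemmas 3–6 we assume (A1), fix $\varepsilon\in[0,1]$, and write $E,\mathcal G,\Omega$ for $E_\varepsilon,\mathcal G_\varepsilon,\Omega_\varepsilon$.

**Lemma 3.** *The sublevel sets of $E$ are compact, $\Omega$ is closed, and $E(\Omega)$ is finite.*

*Proof.* The losses are nonnegative, the penalty is coercive, and $\mathcal G$ has closed graph. This gives the first two claims. By Lemma 1(ii), $\Omega$ is a finite union of connected analytic manifolds. By (4) with $v=0$, the function $E$ is constant on each. ∎

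We use the standard auxiliary sequence for momentum methods (see, e.g., [9]). With $\nu=\max\{\mu,1/2\}$, put

$$x_m=\frac{\omega^{mJ}-\mu\omega^{mJ-1}}{1-\mu},\qquad h_m=\frac{\eta_m}{1-\mu},\qquad\delta_m=\sum_{i=0}^m\nu^{m-i}\eta_i. \tag{8}$$

A *$\delta$-step* of duration $h\in(0,\delta]$ is a move from $x$ to $x-hu$, where

$$u\in\sum_jG_j(B(x,\delta))+\lambda\nabla\Phi_\varepsilon(x)+B(0,\delta)$$

and $B$ denotes a closed ball. A *$\delta$-chain* is a finite succession of $\delta$-steps, and its duration is the sum of their durations. We say it is *based in* $K$ if all its points, except possibly the last, lie in $K$.

**Lemma 4.** *For every compact $K$ there is $C$ such that the following holds when $\sup_i\eta_i$ is small enough. If $x_0,\dots,x_m\in K$, then*

$$\|\omega^k-x_m\|\le C\delta_m\qquad(mJ\le k\le(m+1)J), \tag{9}$$

$$x_{m+1}=x_m-h_m\Big(\sum_{k=mJ}^{(m+1)J-1}p^k+e_m\Big),\qquad\|e_m\|\le C\eta_m. \tag{10}$$

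*In particular, the move from $x_m$ to $x_{m+1}$ is a $\delta$-step with $\delta=C(\delta_m+|\varepsilon_m-\varepsilon|)$.*

*Proof.* Let $K_1$ be the closed 1-neighborhood of $K$. The vectors in (6) are uniformly bounded on $K_1$. Suppose that $\omega^l\in K_1$ for all $l<k$. Then (5) gives, for $k'\le k$,

$$\|\omega^{k'}-\omega^{k'-1}\|\le C\sum_{l<k'}\nu^{k'-1-l}\eta_{\lfloor l/J\rfloor}.$$

If $iJ\le k\le(i+1)J$ with $i\le m$, the right side is at most $C\delta_i$ for $iJ\le k'\le k$. Hence $\|\omega^k-x_i\|\le C\delta_i$. This is at most 1 for small rates, so $\omega^k\in K_1$. Induction on $k$ proves (9).

Summing (5) over the epoch gives (10). The last assertion follows because each sample occurs once in the epoch and $\nabla\Phi_0,\nabla\Phi_1$ are locally Lipschitz. ∎

**Lemma 5.** *Let $K$ be compact and $\rho>0$. There are $\delta\in(0,1)$ and $\sigma>0$ such that every $\delta$-chain based in $K$, from $x$ to $x'$ and of duration $T\le2$, satisfies:*

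*(i) $E(x')\le E(x)+\rho$;*

*(ii) $E(x')\le E(x)-\sigma$ if $T\ge1$ and $\operatorname{dist}(x,\Omega)\ge\rho$.*

*Proof.* Suppose not, and take violating chains with $\delta,\sigma\to0$. Interpolate them linearly in time and extend them as constants up to time 2. These curves are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to a curve $y(\cdot)$, and the durations converge to some $T$.

Fix $t\in(0,T)$ and $\beta>0$. By upper semicontinuity of the $G_j$, on a small interval around $t$ the velocities of all late curves lie in the closed convex set $-\mathcal G(y(t))+B(0,\beta)$. So do the difference quotients of $y$. Thus $y'\in-\mathcal G(y)$ almost everywhere on $(0,T)$, and (4) gives

$$E(y(T))-E(y(0))=-\int_0^T\|y'(t)\|^2\,dt.$$

The right side is nonpositive, so late chains satisfy (i). If $T\ge1$ and $y(0)\notin\Omega$, then $y$ is nonconstant and the right side is negative. So late chains also satisfy (ii), a contradiction. ∎

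**Lemma 6.** *Let $K$ be compact, $b\notin E(\Omega)$ and $\beta>0$. For small $\delta$, every $\delta$-chain based in $K$ that starts in $\{E\le b\}$ ends in $\{E\le b+\beta\}$.*

*Proof.* Choose $0<\rho\le\beta$ such that $\operatorname{dist}(x,\Omega)\ge\rho$ whenever $x\in K$ and $|E(x)-b|\le\rho$. Take $\delta$ from Lemma 5. Cut the chain into full blocks of duration in $[1,2]$ and a remainder of duration less than 1.

A full block starting in $\{E\le b-\rho\}$ ends in $\{E\le b\}$ by Lemma 5(i). One starting in $\{b-\rho<E\le b\}$ does so by Lemma 5(ii). The remainder increases $E$ by at most $\rho$. ∎

The last lemma constructs the curve of Theorem 4. Let $N=4$ and $d=12$. For a scale $t>0$, write the weights as $\omega=tX$ and the inputs as $\xi=\zeta/t$. Split $\zeta=(\zeta_1,\dots,\zeta_4)$ into blocks in $\mathbb R^3$, and let $X_{kl}\in\mathbb R^3$ connect block $l$ to unit $k$. The product in (1) becomes

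$$P_\zeta(X)=\prod_{k=1}^4\sum_{l=1}^4X_{kl}\cdot\zeta_l.$$

Consider the plane curve

$$u(1-u)v(1-v)=\tfrac1{32},\qquad0<u,v<1. \tag{11}$$

In the coordinates $U=2u-1$, $V=2v-1$, it reads $(1-U^2)(1-V^2)=1/2$. Each ray from the origin meets it once, transversally. It is therefore a smooth closed curve, parametrized by the polar angle $s$ of $(U,V)$.

Put $\chi(u)=(u^2,(1-u)^2,1)$, and define the embedded closed curve $\Gamma_1=\{X(s)\}$ by

$$X_{11}=X_{22}=\chi(u),\qquad X_{33}=X_{44}=\chi(v),\qquad X_{kl}=0\quad(k\ne l). \tag{12}$$

**Lemma 7.** *Let $a,\lambda>0$ and let $g$ be logistic. There are $t>0$ and a training set with targets in $(0,1)$ such that $X\mapsto E_0(tX)$ is analytic near $\Gamma_1$, has zero gradient on $\Gamma_1$, and has positive definite Hessian on the normal spaces of $\Gamma_1$.*

*Proof.* **Step 1: a multiplier identity.** Put

$$A=\tfrac12(1,-1,1),\quad B=\tfrac12(-1,1,1),\quad D=\tfrac12(-1,-1,1),\quad e=(0,0,1).$$

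Their inner products with $\chi(u)$ are $u$, $1-u$, $u(1-u)$ and $1$. Direct calculation gives

$$\frac Au+\frac B{1-u}-\frac D{u(1-u)}+e=\Big(\frac1u,\frac1{1-u},1\Big). \tag{13}$$

Let $q_1=(A,B)$, $q_2=(B,A)$, $q_3=(D,e)$ and $q_4=(e,D)$. Take the 17 inputs

$$\zeta^0=(e,e,e,e),\qquad\zeta^{ij}=32^{1/4}(q_i,q_j)\quad(1\le i,j\le4).$$

Give $\zeta^0$ the multiplier 2, give $\zeta^{11},\zeta^{22}$ the multiplier 1, give $\zeta^{33},\zeta^{44}$ the multiplier $-1$, and give the others the multiplier 0.

Replace each input by its eight versions $(\sigma_1\zeta_1,\dots,\sigma_4\zeta_4)$ with $\sigma_l=\pm1$ and $\prod_l\sigma_l=1$. Each version keeps the multiplier, which we denote by $m_\zeta$.

On $\Gamma_1$, all 136 products $P_\zeta$ equal 1, and $\partial P_\zeta/\partial X_{kl}=\zeta_l/(X_{kk}\cdot\zeta_k)$. For $k\ne l$ these derivatives cancel in the sum over the signs. Let $S(X)$ be the sum of the square roots of the twelve entries of $X_{11},\dots,X_{44}$. The right side of (13) equals $2\,\partial S/\partial X_{11}$, and likewise for the other diagonal blocks. Hence

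$$\nabla S=\frac1{16}\sum_\zeta m_\zeta\nabla P_\zeta\quad\text{on }\Gamma_1. \tag{14}$$

For large $t$ we have $\Phi_0(tX)=\sqrt t\,(S+W_t)$ near $\Gamma_1$, where $W_t$ is analytic and depends only on the off-diagonal blocks. On $\Gamma_1$ its gradient vanishes. Its Hessian in those blocks is $c_at^{3/2}I$, with $c_a=(f_0^{1/2})''(0)>0$. By (14), the function

$$\mathcal L=S+W_t-\frac1{16}\sum_\zeta m_\zeta P_\zeta$$

has zero gradient on $\Gamma_1$. In particular, its Hessian annihilates the tangent of $\Gamma_1$.

**Step 2: positivity.** Consider a variation of the diagonal blocks that annihilates every $dP_\zeta$. Write its $k$th block as $\tau_kX_{kk}+Y_k$ with $e\cdot Y_k=0$. The input $\zeta^0$ gives $\sum_k\tau_k=0$.

Put $\alpha_k=A\cdot Y_k=-B\cdot Y_k$ and $\beta_k=D\cdot Y_k$. Comparing the inputs $\zeta^{ij}$ for fixed $j$ gives

$$(1-u)\alpha_1-u\alpha_2=(1-u)\alpha_2-u\alpha_1=\beta_1=\beta_2.$$

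Since $A,D,e$ form a basis, it follows that $Y_1=Y_2=\alpha_1\chi'(u)$. In the same way, $Y_3=Y_4=\alpha_3\chi'(v)$. The remaining equation says that $(\alpha_1,\alpha_3)$ is tangent to (11). So the variation is a tangent vector of $\Gamma_1$ plus a scaling with $\sum_k\tau_k=0$.

Along the path $b\mapsto(\exp(b\tau_k)X_{kk})_k$, all $P_\zeta$ are constant and $S=2\sum_k\exp(b\tau_k/2)$. As $\nabla\mathcal L=0$ on $\Gamma_1$, the Hessian of $\mathcal L$ on our variation equals $\frac12\sum_k\tau_k^2$. This is positive unless the variation is tangent to $\Gamma_1$.

By compactness, there is $K_0$ such that the form

$$\nabla^2\mathcal L+K_0\sum_\zeta\nabla P_\zeta\nabla P_\zeta^{\mathsf T} \tag{15}$$

is uniformly positive definite on diagonal variations normal to $\Gamma_1$. The only part of (15) that depends on $t$ is the term $c_at^{3/2}I$ on the off-diagonal variables. So $K_0$ is independent of $t$, and for large $t$ the form is positive definite on the full normal spaces. Fix such a $t$.

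**Step 3: targets.** Use each of the 136 inputs $n_0$ times, with target

$$O_\zeta=g(1)+\frac{\lambda\sqrt t\,m_\zeta}{16\,n_0\,g'(1)}.$$

Its total loss is $\psi_\zeta(P_\zeta)$, where $\psi_\zeta'(1)=-\lambda\sqrt t\,m_\zeta/16$ and $\psi_\zeta''(1)=n_0g'(1)^2+O(1)$ as $n_0\to\infty$. On $\Gamma_1$ the error therefore has zero gradient and Hessian

$$\lambda\sqrt t\,\nabla^2\mathcal L+\sum_\zeta\psi_\zeta''(1)\nabla P_\zeta\nabla P_\zeta^{\mathsf T}.$$

For large $n_0$, this dominates $\lambda\sqrt t$ times (15), and all targets lie in $(0,1)$. ∎

### Proof of Theorem 1

**Step 1: reduction.** The function $\Phi_0$ is semialgebraic, so $\lambda(1-\varepsilon)\Phi_0$ can be absorbed into the loss. Substitute $\omega=aw$ and divide by a nonzero constant. The stationarity condition becomes

$$v\in G(w),\qquad v_i=\Psi(w_i,\arctan w_i)\quad(1\le i\le n). \tag{16}$$

Here $G$ is a conservative field for some function $L$, its graph is definable in $\mathbb R_{\exp}$, and

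$$\Psi(t,\theta)=\frac{\theta+t/(1+t^2)}{2\sqrt{1+t\theta}},\qquad\partial_\theta\Psi=\frac{1+t\theta+1/(1+t^2)}{4(1+t\theta)^{3/2}}>0\quad\text{for }1+t\theta>0. \tag{17}$$

By Lemma 1(i), the graph of $G$ is the projection of a set $\{y\in\mathbb R^q:Q(y,e^y)=0\}$. We write $(w,v)$ for the first $2n$ coordinates of $y$. Call an analytic arc $y(s)$ on an open interval *admissible* if it lies in this set, satisfies (16), and has nonconstant $w(s)$.

Suppose that $\Omega_\varepsilon$ is infinite. It is definable in $\mathbb R_{\rm an,exp}$, so Lemma 1(ii) provides an admissible arc. To each admissible arc associate

$$\gamma(s)=(y(s),\,e^{y(s)},\,\arctan w(s))\in\mathbb R^{2q+n},$$

and denote the coordinates of this space by $(y,z,\theta)$. Choose an admissible arc for which the transcendence degree $\tau$ of $\mathbb R(\gamma)$ over $\mathbb R$ is least.

**Step 2: a lower bound for $\tau$.** Let $r_1$ and $r_2$ be the dimensions of the $\mathbb Q$-spans, modulo constants, of the functions $y_k(s)$ and $\theta_i(s)$, respectively. Note that $r_2\ge1$. Choose bases from among these functions.

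The chosen $y_k$ are real and the chosen $2\mathrm i\theta_i$ are purely imaginary. Together they are therefore independent over $\mathbb Q$ modulo constants. Their exponentials lie in $\mathbb C(\gamma)$, because $e^{2\mathrm i\theta_i}=(1+\mathrm iw_i)/(1-\mathrm iw_i)$. Lemma 2 gives

$$\tau\ge r_1+r_2+1. \tag{18}$$

**Step 3: the Zariski closure.** Let $\mathfrak p$ be the prime ideal of real polynomials vanishing on $\gamma$, and let $Z$ be its real zero set. Then $Z$ is irreducible of dimension $\tau$. Outside a proper algebraic subset it is an analytic manifold of that dimension, with tangent space the kernel of the Jacobian of generators of $\mathfrak p$ [23, Section 3.3]. On $Z\cap\{z_k>0\text{ for all }k\}$, define

$$F=(F_1,F_2,F_3)=(y-\log z,\ \arctan w,\ \theta).$$

The entries of $dF$ are rational functions. A polynomial outside $\mathfrak p$ vanishes at $\gamma(s)$ only for isolated $s$. Apply this to the numerators of the minors of the matrix formed by $dF$ and that Jacobian. We obtain a nonsingular point $p=\gamma(s_0)$ near which $F$ and $F_1$ have constant rank on $Z$. We may also require $w_i(s_0)\ne0$ whenever $w_i(s)\not\equiv0$. From now on we work near $p$.

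The identities

$$v_i=\Psi(w_i,\theta_i) \tag{19}$$

hold on $Z$ near $p$. Indeed, their squares become polynomial identities after clearing denominators, so they hold on $Z$. If $w_i(s_0)\ne0$, both sides of (19) are nonzero at $p$, and continuity fixes the sign. If $w_i(s)\equiv0$, then $w_i,\theta_i,v_i$ all vanish on $Z$.

Let $\Lambda_1\subset\mathbb R^q$ be the orthogonal complement of the integer vectors $b$ for which $b\cdot y(s)$ is constant. Define $\Lambda_2\subset\mathbb R^n$ in the same way from $\theta(s)$. These spaces have dimensions $r_1$ and $r_2$.

If $b\cdot y(s)$ is constant, then $b\cdot y$ and $\prod_kz_k^{b_k}$ are constant on $\gamma$, hence on $Z$. If $b\cdot\theta(s)$ is constant, the same applies to $b\cdot\theta$ and to $\prod_i\big((1+\mathrm iw_i)/(1-\mathrm iw_i)\big)^{b_i}$. In that case $b\cdot\arctan w$ is locally constant on $Z$. Therefore

$$dF(T_pZ)\subset\Lambda_1\times\Lambda_2\times\Lambda_2. \tag{20}$$

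**Step 4: $dF$ is injective on $T_pZ$.** Suppose it has a nonzero kernel vector. On this vector $d\theta=0$ and $dz_k=z_k\,dy_k$ for all $k$, so $dy_k\ne0$ for some $k$. Then $H=Z\cap\{y_k=y_k(s_0)\}$ is a smooth hypersurface of $Z$ near $p$, and $T_pH+\ker dF=T_pZ$.

By the constant rank theorem, the local image of $F$ is an analytic manifold, and $F|_H$ is a submersion onto it at $p$. Using a local analytic section, we obtain an arc $\tilde\gamma$ in $H$ with $F\circ\tilde\gamma=F\circ\gamma$ near $s_0$.

This arc satisfies $\tilde z=e^{\tilde y}$, $\tilde w=w$ and $\tilde\theta=\theta$. By (19) it also satisfies $\tilde v=v$. Since $Q\in\mathfrak p$, the arc $\tilde y$ is admissible. The prime ideal of $\tilde\gamma$ contains $\mathfrak p$ and also $y_k-y_k(s_0)\notin\mathfrak p$. Its transcendence degree is thus less than $\tau$, contrary to minimality.

**Step 5: an upper bound for $\tau$.** Let $\mathcal M=Z\cap\{F_1=0\}$ near $p$. By constant rank and (20), it is a manifold of dimension at least $\tau-r_1$. By Step 4, the map $(dF_2,dF_3)$ embeds $T_p\mathcal M$ in $\Lambda_2\times\Lambda_2$.

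On $\mathcal M$ we have $Q(y,e^y)=0$, so $v\in G(w)$. By (4), the integral of $\sum_iv_i\,dw_i$ along a smooth path in $\mathcal M$ is the increment of $L(w)$. This form is therefore closed on $\mathcal M$. Using (19), we obtain on $\mathcal M$

$$0=\sum_idv_i\wedge dw_i=\sum_i\kappa_i\,d\theta_i\wedge d(\arctan w_i),\qquad\kappa_i=(1+w_i^2)\,\partial_\theta\Psi(w_i,\theta_i).$$

Thus the alternating form

$$\big((\alpha,\beta),(\alpha',\beta')\big)\longmapsto\sum_i\kappa_i(p)(\beta_i\alpha_i'-\beta_i'\alpha_i)$$

vanishes on the image of $T_p\mathcal M$. By (17) all $\kappa_i(p)$ are positive, so this form is nondegenerate on $\Lambda_2\times\Lambda_2$. A subspace on which it vanishes has dimension at most $r_2$. Hence $\tau\le r_1+r_2$, which contradicts (18). ∎

### Proof of Theorem 2

By Lemma 3, choose $b\notin E_\varepsilon(\Omega_\varepsilon)$ with $b>\max_{\|\omega\|\le R}E_\varepsilon(\omega)$. The set $K=\{E_\varepsilon\le b+1\}$ is compact. Take $\delta$ from Lemma 6 with $\beta=1$.

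We have $x_0=\omega^0$ and $\delta_m\le\bar\eta/(1-\nu)$. If $\bar\eta$ is small and $x_0,\dots,x_m\in K$, Lemma 4 shows that $x_0,\dots,x_{m+1}$ is a $\delta$-chain based in $K$. Lemma 6 then gives $x_{m+1}\in K$. By induction all $x_m$ lie in $K$, and (9) bounds all $\omega^k$. ∎

### Proof of Theorem 3

**(a)** By (A2), $\delta_m\to0$. By (9), it suffices in all three parts to treat the sequence $x_m$. For every $\delta>0$, all its sufficiently late steps are $\delta$-steps.

Suppose that $\liminf E_\varepsilon(x_m)<\limsup E_\varepsilon(x_m)$. Choose $b\notin E_\varepsilon(\Omega_\varepsilon)$ and $\beta>0$ with $b$ and $b+\beta$ strictly between these limits. Lemma 6, applied from a late index with $E_\varepsilon(x_m)\le b$, gives a contradiction. So the values converge.

If $\operatorname{dist}(x_m,\Omega_\varepsilon)\ge\rho>0$ infinitely often, then $\sum h_m=\infty$ and Lemma 5(ii) give arbitrarily late decreases of a fixed size $\sigma$. This is impossible for a convergent sequence.

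**(b)** The set $\Omega_\varepsilon$ is finite by Theorem 1. The sequence approaches it by (a), and $\|x_{m+1}-x_m\|\to0$. Hence the sequence converges to one of its points.

**(c)** Call a sequence *negligible* if it is $o(\varepsilon_m^q)$ for every $q$. By (A4), both $h_m$ and $|\log(\varepsilon_{m+1}/\varepsilon_m)|/h_m$ are negligible. In particular $\varepsilon_{m+1}/\varepsilon_m\to1$. Dividing $\delta_m=\nu\delta_{m-1}+\eta_m$ by $\varepsilon_m^q$ then shows that $\delta_m$ is negligible. Also,

$$\sum_mh_m\varepsilon_m^q=\infty\quad\text{for every }q, \tag{21}$$

since otherwise $\log\varepsilon_m$ would have a finite limit.

*Stationary branches.* In this part, $\varepsilon$ denotes a small positive variable. Let $K$ be a closed ball containing all $x_m$, all $\omega^k$ and a minimizer of each $E_\varepsilon$. By (A3), the functions $E_\varepsilon(\omega)$ and $\nabla E_\varepsilon(\omega)$ are definable in $\mathbb R_{\rm an}$ on $[0,1]\times K$.

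By Theorem 1 and Lemma 1(ii), for small $\varepsilon>0$ the set $\Omega_\varepsilon\cap K$ consists of the values $b_i(\varepsilon)$ of finitely many definable analytic curves. Each curve has a limit as $\varepsilon\to0$. These limits form a finite set $\Omega^*\subset\Omega_0$.

The functions $c_i(\varepsilon)=E_\varepsilon(b_i(\varepsilon))$ have bounded derivatives $\lambda(\Phi_1-\Phi_0)(b_i(\varepsilon))$. For large $m$, put

$$d_m^i=E_{\varepsilon_m}(x_m)-c_i(\varepsilon_m),\qquad g_m=\nabla E_{\varepsilon_m}(x_m).$$

Equations (9) and (10) give $x_{m+1}=x_m-h_m(g_m+O(\delta_m))$. Taylor's formula yields a negligible sequence $\beta_m\ge0$ such that

$$d_{m+1}^i\le d_m^i-h_m(\|g_m\|^2-\beta_m),\qquad|d_{m+1}^i-d_m^i|\le Ch_m. \tag{22}$$

*Claim: for every sufficiently large integer $q$, there is $i$ such that $|d_m^i|\le2\varepsilon_m^q$ for all large $m$.*

By Lemma 1(ii) and (iii), for large $q$ any two of the $c_i$ either coincide near 0 or differ by more than $3\varepsilon^q$ near 0. The compact set

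$$A_\varepsilon=\{\omega\in K:\ |E_\varepsilon(\omega)-c_i(\varepsilon)|\ge\varepsilon^q\text{ for all }i\}$$

contains no stationary point of $E_\varepsilon$. By Lemma 1(iii), there is $q'$ such that $\|\nabla E_\varepsilon\|^2\ge\varepsilon^{q'}$ on $A_\varepsilon$ for small $\varepsilon$. For large $m$ and all $i$, (22) therefore gives

$$x_m\in A_{\varepsilon_m}\ \Longrightarrow\ d_{m+1}^i\le d_m^i-\tfrac12h_m\varepsilon_m^{q'}. \tag{23}$$

The $d_m^i$ are bounded, so (21) shows that $x_m\notin A_{\varepsilon_m}$ infinitely often. Thus, for some $i$, the numbers $D_m=d_m^i/\varepsilon_m^q$ satisfy $|D_m|<1$ infinitely often.

If $1\le|D_m|\le2$, then $x_m\in A_{\varepsilon_m}$. For large $m$ this implies $D_{m+1}<D_m$, by (23) and because $(\varepsilon_m/\varepsilon_{m+1})^q-1$ is $h_m$ times a negligible sequence. The second inequality in (22) also shows, for large $m$, that

$$D_m\le1\Rightarrow D_{m+1}\le2,\qquad D_m\le-2\Rightarrow D_{m+1}\le-1.$$

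Hence each of the conditions $D_m\le2$ and $D_m\le-1$ persists once it holds at a late index. Since $|D_m|<1$ infinitely often, we have $-1<D_m\le2$ eventually. This proves the claim.

*Convergence.* Fix $\rho>0$. By Lemma 1(iii), there is $q_0$ such that, for small $\varepsilon$,

$$\|\nabla E_\varepsilon\|^2\ge\varepsilon^{q_0}\quad\text{on }\{\omega\in K:\operatorname{dist}(\omega,\Omega^*)\ge\rho\}.$$

Apply the claim with some $q>q_0$. Fix $C_1$ such that $\|x_{l+1}-x_l\|\le C_1h_l$ for all $l$.

Suppose that $\operatorname{dist}(x_m,\Omega^*)\ge2\rho$ for arbitrarily large $m$. Let $m'$ be the first index with $\sum_{l=m}^{m'-1}h_l\ge\rho/C_1$. Then $\operatorname{dist}(x_l,\Omega^*)\ge\rho$ for $m\le l<m'$. Moreover, $\varepsilon_l/\varepsilon_m\to1$ uniformly for $m\le l\le m'$. Summing (22) gives, for large $m$,

$$d_m^i-d_{m'}^i\ge\frac{\rho}{2C_1}\varepsilon_m^{q_0}.$$

By the claim, the left side is $O(\varepsilon_m^q)$, a contradiction. So $x_m$ approaches the finite set $\Omega^*$. Its increments tend to zero, and it converges to a point of $\Omega^*\subset\Omega_0$. ∎

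### Proof of Theorem 4

Start with the data of Lemma 7, put $\Gamma=t\Gamma_1$, and work in the variable $X$. This replaces $\eta_m$ by $\eta_m/t^2$, which we again call $\eta_m$. The bound in (6) becomes $\|r^k\|\le t^2\eta_m^2\|p^k\|$.

**Step 1: samples that create a drift.** With the vectors of Lemma 7, let $\Delta=A-B$ and

$$\zeta'=(0,\Delta,e,e),\qquad\zeta''=(0,e,\Delta,e).$$

Append four runs of $n_1$ identical samples each, with the following scaled inputs and targets, in this order:

$$(\zeta',\tfrac14),\quad(\zeta'',\tfrac14),\quad(\zeta',\tfrac34),\quad(\zeta'',\tfrac34).$$

Up to a constant, the added loss is $n_1\big[(g(P_{\zeta'})-\frac12)^2+(g(P_{\zeta''})-\frac12)^2\big]$. It is minimal on $\Gamma_1$, where $P_{\zeta'}=P_{\zeta''}=0$. So the conclusions of Lemma 7 persist for the new error $E(X)=E_0(tX)$. In particular, $\Gamma_1$ consists of local minimizers.

Let $Z'$ and $Z''$ be the weight vectors whose first unit equals $\zeta'$ and $\zeta''$, respectively, and whose other units vanish. Then $Z'\cdot Z''=1$. At $X(s)$, the loss gradients of the four kinds of samples are $y,z,-y,-z$, where

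$$y=\frac U{16}Z',\qquad z=\frac V{16}Z''.$$

Let $L_j(X)=\ell_j(tX)+(\lambda/J)\Phi_0(tX)$ and $v_j(s)=\nabla L_j(X(s))$. Define

$$\mathcal D=\sum_{j<l}\nabla^2L_l\,\nabla L_j.$$

A dot will denote $d/ds$. The $v_j$ and $\dot v_j$ are bounded independently of $n_1$, the penalty contributes $O(1/n_1)$ to each, and the number of original samples is fixed. Summing over the four runs gives, uniformly on $\Gamma_1$,

$$\dot X\cdot\mathcal D=\sum_{j<l}\dot v_l\cdot v_j=n_1^2(\dot z\cdot y-\dot y\cdot z)+O(n_1)=\frac{n_1^2}{256}(U^2+V^2)+O(n_1).$$

Here we used $U\dot V-V\dot U=U^2+V^2$. Since $\sum_j\|v_j\|=O(n_1)$, we can fix $n_1$ so large that

$$\dot X\cdot\mathcal D>t^2\|\dot X\|\sum_j\|v_j\|\quad\text{on }\Gamma_1. \tag{24}$$

**Step 2: attraction to the curve.** Write $X_m=\omega^{mJ}/t$. Near $\Gamma_1$, the usual second-order expansion of an epoch (cf. [24]) is

$$X_{m+1}=X_m-\eta_m\nabla E(X_m)+\eta_m^2\mathcal D(X_m)+R_m+O(\eta_m^3), \tag{25}$$

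where $\|R_m\|\le t^2\eta_m^2\sum_j\|\nabla L_j(X_m)\|$. It follows by Taylor's formula, since sample $l$ is evaluated at $X_m-\eta_m\sum_{j<l}\nabla L_j(X_m)+O(\eta_m^2)$. For small rates, (25) gives

$$E(X_{m+1})\le E(X_m)-\tfrac12\eta_m\|\nabla E(X_m)\|^2+C\eta_m^3. \tag{26}$$

Let $E^*$ be the value of $E$ on $\Gamma_1$. In a tubular neighborhood, the quantities $E-E^*$, $\|\nabla E\|^2$ and $\operatorname{dist}(\cdot,\Gamma_1)^2$ are comparable. Hence

$$E(X_{m+1})-E^*\le(1-c\eta_m)(E(X_m)-E^*)+C\eta_m^3.$$

A small sublevel neighborhood of $\Gamma_1$ in the tube is therefore invariant when the rates are small enough. This defines $\mathcal U$ and $\hat\eta$. The hypotheses imply $\sum\eta_m=\infty$, and the same recursion gives $\operatorname{dist}(X_m,\Gamma_1)\to0$.

**Step 3: rotation.** Let $s(X)$ be the angle of the point of $\Gamma_1$ nearest to $X$. On $\Gamma_1$ we have $\nabla s=\dot X/\|\dot X\|^2$ and $\nabla^2E\,\dot X=0$. Consequently,

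$$\nabla s\cdot\nabla E=O(\operatorname{dist}(\cdot,\Gamma_1)^2)=O(\|\nabla E\|^2).$$

Lift the angles $s(X_m)$ to real numbers $s_m$ with $s_{m+1}-s_m\to0$. By (24), (25) and Taylor's formula, for large $m$,

$$s_{m+1}-s_m\ge c\eta_m^2-C\eta_m\|\nabla E(X_m)\|^2.$$

By (26), and because $\eta_m\to0$ and $\sum\eta_m^2=\infty$,

$$\sum_{i\le m}\eta_i\|\nabla E(X_i)\|^2\le C+C\sum_{i\le m}\eta_i^3=o\Big(\sum_{i\le m}\eta_i^2\Big).$$

Thus $s_m\to\infty$ while its increments tend to zero, so every angle is approached infinitely often. The accumulation set of $X_m$ is $\Gamma_1$. The iterates inside epoch $m$ are within $O(\eta_m)$ of $X_m$, which completes the proof. ∎

## 5. Conclusions

For losses definable in the real exponential field, any positive admixture of the arctangent smoothing makes the stationary set finite for every training set. Online gradient training with momentum then has bounded and convergent weights for all sufficiently small, vanishing, nonsummable learning rates. For analytic losses in this class, including sigmoid pi-sigma networks, the admixture can be phased out so that the limit is stationary for the usual error function. Without it, convergence can fail when the rates are not square summable.

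The bound $\bar\eta$ depends on the problem and is not explicit. We prove that the error converges, but do not claim that it decreases monotonically for these general rates.

## References

[1] Y. Shin and J. Ghosh, "The pi-sigma network: an efficient higher-order neural network for pattern classification and function approximation", International Joint Conference on Neural Networks, 1, pp. 13–18, 1991.

[2] Z. Xu, X. Chang, F. Xu and H. Zhang, "L₁/₂ regularization: a thresholding representation theory and a fast solver", IEEE Trans. Neural Netw. Learn. Syst., 23, pp. 1013–1027, 2012.

[3] W. Wu, Q. Fan, J. M. Zurada, J. Wang, D. Yang and Y. Liu, "Batch gradient method with smoothing L₁/₂ regularization for training of feedforward neural networks", Neural Networks, 50, pp. 72–78, 2014.

[4] K. S. Mohamed, Y. S. Mohammed, A. A. Elzain, K. M. Makin and E. A. A. Noh, article on gradient training of pi-sigma networks with smoothing L₁/₂ regularization and momentum, Theorems 1–3.

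[5] Q. Fan, L. Liu, S. Zhao, Z. Zhang, X. Yang, Z. Xing and X. He, "Boundedness and convergence analysis of a pi-sigma neural network based on online gradient method and sparse optimization", East Asian J. Appl. Math., 14, pp. 769–787, 2024.

[6] X. Li, A. Milzarek and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality", SIAM J. Optim., 33, pp. 1092–1120, 2023.

[7] J. Qiu, B. Ma, X. Li and A. Milzarek, "A KL-based analysis framework with applications to non-descent optimization methods", arXiv:2406.02273.

[8] C. Josz, L. Lai and X. Li, "Proximal random reshuffling under local Lipschitz continuity", arXiv:2408.07182.

[9] J. Qiu, B. Ma and A. Milzarek, "Random reshuffling with momentum: complexity bounds and last-iterate convergence", arXiv:2404.18452.

[10] B. S. Mordukhovich and P. Pérez-Aros, "Inexact proximal random reshuffling in nonconvex optimization", arXiv:2611.15916.

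[11] L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures", arXiv:2511.06868.

[12] W. Kong, "A mini-batch counterexample to last-iterate convergence in definable optimization", arXiv:2608.19074.

[13] N. Bottman, Y. Cooper and A. Lerario, "How regularization affects the geometry of loss functions", arXiv:2307.15744.

[14] J. Ax, "On Schanuel's conjectures", Ann. of Math., 93, pp. 252–268, 1971.

[15] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function", J. Amer. Math. Soc., 9, pp. 1051–1094, 1996.

[16] R. Bianconi, "Nondefinability results for expansions of the field of real numbers by the exponential function and by the restricted sine function", J. Symbolic Logic, 62, pp. 1173–1178, 1997.

[17] M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions", SIAM J. Control Optim., 44, pp. 328–348, 2005.

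[18] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning", Math. Program., 188, pp. 19–51, 2021.

[19] C. Josz and L. Lai, "Global stability of first-order methods for coercive tame functions", Math. Program., 207, 2024.

[20] H. Attouch and M.-O. Czarnecki, "Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria", J. Differential Equations, 179, pp. 278–310, 2002.

[21] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions", Israel J. Math., 85, pp. 19–56, 1994.

[22] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", Duke Math. J., 84, pp. 497–540, 1996.

[23] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[24] S. L. Smith, B. Dherin, D. G. T. Barrett and S. De, "On the origin of implicit regularization in stochastic gradient descent", International Conference on Learning Representations, 2021.
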